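# CUBIC FOUR-CERTIFICATE RATES FOR PARTIALLY LINEAR MODELS WITH MONOTONE NUISANCE CLASSES

Claude

*Autonomous unpublished manuscript*

## Abstract

We ask how accurately a bounded partially linear coefficient can be estimated when each nuisance class consists of the monotone functions of an arbitrary partial order. With approximation budgets $a,b$ and stochastic budgets $s,t$, the worst-pair risk is, up to logarithmic factors,
$$n^{-1/2}+ab+st(s\wedge t)+s^{3/2}(b\wedge\sqrt s)+t^{3/2}(a\wedge\sqrt t).$$
This differs polynomially from the known rates for arbitrary classes and for interval boxes. One rule attains the bound with no logarithmic loss and no budget inputs, for all classes defined by constraints $g(x)-g(y)\le w(x,y)$. Centrally symmetric classes of this form, including Lipschitz balls for arbitrary metrics, have the box rate. For the coordinatewise order on $[0,1]^d$, the rate is $n^{-1/2}+n^{-(3d+4)/(d+2)^2}$ up to logarithms.

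## 1 Introduction

The four error budgets determine the worst-case risk for a partially linear coefficient, but the shape of the nuisance classes can lower it. Put $q=n^{-1/2}$. For arbitrary classes the rate is
$$q+ab+(s\wedge t)^2+s(b\wedge s)+t(a\wedge t)\tag{1}$$
(Gu, 2026; Hu & Simchi-Levi, 2026; Anonymous, 2027). The last paper, cited below as FC, shows that convexity does not improve (1), while full interval boxes have rate $q+(a+s^2)(b+t^2)$.

A box with equal sides is the class of bounded monotone functions on an antichain. Does its fast rate survive when the antichain is replaced by an arbitrary order? We show that a third rate appears. It is $q+ab+V$ up to logarithms, where
$$V=st(s\wedge t)+s^{3/2}(b\wedge\sqrt s)+t^{3/2}(a\wedge\sqrt t).\tag{2}$$

The nuisance terms separate on two rays of budgets $(a,s,b,t)$:

| Classes | $(0,r,0,r)$ | $(r,0,0,r)$ |
|---|---|---|
| Boxes (FC); Lipschitz balls (Proposition 7) | $r^4$ | $r^3$ |
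| Monotone classes (Theorem 1) | $r^3$ | $r^{5/2}$ |
| Arbitrary classes | $r^2$ | $r^2$ |

Jumps explain the new exponents. The complexity certificate lets us arrange the sample in cycles along which the fitting error has average absolute increment $O(s^2)$. A monotone function can concentrate this variation in a few jumps. Jumps much higher than $s$ can be detected and discarded. Jumps of height about $s$, on a fraction $s$ of the sample, cannot. They leave a residual of size $s^2$ in $L_1$, $s^{3/2}$ in $L_2$, and $s$ in $L_\infty$, and Hölder's inequality gives (2).

## 2 Experiment and comparison classes

We use the experiment of FC. There are $2n$ iid copies of $(X,T,Y)$, with $X$ in a fixed infinite standard Borel space $\mathcal X$, and
$$T=\pi_0(X)+u,\qquad Y=\beta_0T+\mu_0(X)+\varepsilon .$$
Here $\mathbb E(u\mid X)=\mathbb E(\varepsilon\mid X,T)=0$, $0<v_-\le\mathbb Eu^2\le v_+$, and $|\beta_0|\le3$. The quantities $T,Y,\pi_0,\mu_0,u,\varepsilon$ are bounded by $B_0\ge3$.

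The public classes $\mathcal G_\mu,\mathcal G_\pi$ are bounded by $B_{\mathcal G}$. Each comes with a countable core whose pointwise sequential limits include the whole class. A law is *compatible* if $\inf_{g\in\mathcal G_\mu}\|g-\mu_0\|_2\le a$ and
$$\mathbb E^*\sup_{f\in\mathcal G_\mu-\mathcal G_\mu,\ \|f\|_2\le r}\Big|\frac1n\sum_{i=1}^n\epsilon_if(X_i)\Big|\le3c_{\rm rad}\,sr\qquad(r\ge s,\ r>0),\tag{3}$$
and the same holds for $(\mathcal G_\pi,\pi_0,b,t)$. The $\epsilon_i$ are Rademacher signs, and all budgets lie in $[0,1]$. Constants in $\lesssim$ and $O(\cdot)$ depend only on $\rho=(B_0,B_{\mathcal G},v_-,v_+,c_{\rm rad})$, where $c_{\rm rad}>0$.

Adjoin a point $*$ and set $g(*)=0$ for every function. A *comparison class* is a public class of the form
$$\{g\text{ Borel}:\ g(x)-g(y)\le w(x,y)\ \text{ for all }x,y\in\mathcal X\cup\{*\}\},\qquad w(x,y)\in(-\infty,\infty].$$
Examples include FC's boxes and bounded Lipschitz balls. Another is a *monotone class*: all Borel $g:\mathcal X\to[0,H]$ that are nondecreasing for a given preorder, with $H\ge0$. The two nuisances may have unrelated constraints.

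Write $\mathcal R_{\rm cmp}$ and $\mathcal R_{\rm mon}$ for
$$\sup_{(\mathcal G_\mu,\mathcal G_\pi)}\ \inf_{\widehat\beta\ \rm Borel}\ \sup_{P\ \rm compatible}\mathbb E_P|\widehat\beta-\beta_0|,$$
where the outer supremum runs over pairs of comparison classes or of monotone classes that admit a compatible law.

## 3 The cubic rate

**Theorem 1 (Minimax law for order constraints).**

*(i) For every pair of comparison classes there is one Borel rule, using none of $a,s,b,t$, such that $\mathbb E_P|\widehat\beta-\beta_0|\lesssim q+ab+V$ for every budget tuple and compatible law.*

*(ii) If $v_-<v_+\wedge B_0^2$, then for every $n\ge1$ and every budget tuple,*
$$q+ab+\frac{V}{\log^{23}(en)}\ \lesssim\ \mathcal R_{\rm mon}\ \le\ \mathcal R_{\rm cmp}\ \lesssim\ q+ab+V .$$

Sections 4 and 5 prove the lower and upper bounds. Their auxiliary lemmas are proved in Appendices A and B.

## 4 Staircase lower bounds

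The zero pair is monotone and has risk $\gtrsim q+ab$ (FC, equations (C.9) and (E.13)). This covers bounded $n$. It also covers any term of $V$ containing a stochastic budget below $n^{-1/4}$, since that term is at most $q$. We treat the remaining cases.

Put $D=\lceil\log n\rceil$, and let $\epsilon>0$ be a small constant depending on $\rho$. For each term we construct one public pair and two priors, with coefficients $0$ and $-\Delta$. Each prior gives mass $1-o(1)$ to compatible laws, and the two data mixtures have total variation distance $o(1)$, uniformly in the budgets. Thresholding at $-\Delta/2$ then shows that the risk is at least $\Delta/8$ for large $n$.

**Hidden covariance.** We take $T,Y\in\{-1,1\}$, so their conditional means determine the law. All these means will be $O(\epsilon)$. To return to Section 2, multiply $Y$ by $B_0/2$ and $T$ by a constant whose square lies in $(v_-,v_+\wedge B_0^2)$. Small $\epsilon$ ensures the variance and envelope conditions and absorbs the rescaling.

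Partition $\mathcal X$ into finitely many *atoms* of equal probability. Independently on each atom, draw two symmetric signs $z,z'$ with correlation $\kappa$, and set
$$\pi_0=p+rz,\qquad \mu_0=p'-\beta p+(1-p^2)r'z'.\tag{4}$$
Call $p,p'$ the *centers* and $r,r'$ the *spreads*. Put $\chi=rr'\kappa$. After averaging over $z,z'$, one observation from the atom has density
$$1+pT+p'Y+\{pp'+(1-p^2)(\beta+\chi)\}TY\tag{5}$$
relative to uniform signs. Thus $\beta$ and $\chi$ enter only through their sum.

An order leaves room for the signs only where the function jumps. The next lemma lets rare jumps imitate a shift of $\chi$ everywhere.

**Lemma 2 (Rare jumps).** *For an integer $L\ge1$, put $\tau_L=(2D)^{-10}/L$. There are laws $\Lambda_{L,\tau}$, Borel in $\tau\in[-\tau_L,\tau_L]$, on $\{(h,\xi):0\le h\le1,\ |\xi|\le h^2\}$ such that $\Lambda_{L,\tau}(h\ne0)=1/L$ and*
$$\int F(h,\xi)\,d\Lambda_{L,\tau}=\int F(h,\xi+\tau)\,d\Lambda_{L,0}$$
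*for every polynomial $F$ of degree at most $D$.*

**Lemma 3 (Replacement).** *Let $P_\theta=\bigotimes_iP_{i,\theta}$ be a law on a finite product of finite sets. Suppose the masses of each factor are polynomials in $\theta$ of degree at most $d_0$. Suppose two priors have equal moments through degree $D$, and that $|P_{i,\theta}/P_{i,0}-1|\le\kappa_i$ on their supports, with $\sum_i\kappa_i^2\le1$. Then their mixtures have total variation distance at most $(\sum_{k>D/d_0}1/k!)^{1/2}$.*

For fixed $d_0$ this is $o(n^{-2})$, so we can afford $O(n)$ replacements.

**Orders and their complexity.** A *parallel* union of ordered sets adds no comparisons. A *series* union puts each part entirely below the next. For an ordered set $A$ of atoms, put $k_A=nP_X(A)$ and
$$\omega(A)=k_A^{-1}\,\mathbb E\max_{U\text{ upper set of }A}\Big|\sum_{i=1}^n\epsilon_i\mathbf 1\{X_i\in U\}\Big|\le1 .$$

**Lemma 4.** *Taking parallel copies does not increase $\omega$. If $A$ is a series of $L$ copies of $A'$, then $\omega(A)\le\omega(A')/L+3k_A^{-1/2}$. For the monotone class with range $[0,H]$, the left side of (3) is at most $2H\omega(\mathcal X)$.*

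A *layer* is an antichain of $n^3$ atoms, and a *staircase* is a series of $L$ layers. Every staircase in this section has $k_A\in[L^2,2L^2]$, so $\omega(A)\le4/L$. By a union bound and Chernoff's inequality, with probability $1-o(1)$ no atom is sampled twice and every staircase contains $O(DL^2)$ observations. We compare the mixtures conditionally on such covariates.

**The two mixed terms.** Take $\lfloor n/L^2\rfloor$ parallel staircases. Give the layers independent variables $(h_j,\xi_j)\sim\Lambda_{L,\tau}$. Within each staircase put
$$S_j=\sum_{j'<j}h_{j'}+h_j/2 .$$
On layer $j$, use (4) with $r=\gamma h_j/2$, $r'=\gamma'h_j/2$, and $\kappa=\xi_j/h_j^2$, where $0/0=0$. Then $\chi=\gamma\gamma'\xi_j/4$. The remaining choices are:

| Term | $L$ | $\gamma$ | $\gamma'$ | $(p,p')$ |
|---|---|---|---|---|
| $s^{3/2}(b\wedge\sqrt s)$ | $\lceil1/s\rceil$ | $\epsilon(1\wedge b/\sqrt s)/D$ | $\epsilon s/D$ | $(0,\gamma'S_j)$ |
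| $t^{3/2}(a\wedge\sqrt t)$ | $\lceil1/t\rceil$ | $\epsilon t/D$ | $\epsilon(1\wedge a/\sqrt t)/D$ | $(\gamma S_j,0)$ |

The priors use $(\tau,\beta)=(0,0)$ and $(\tau_L,-\Delta)$, with $\Delta=\gamma\gamma'\tau_L/4$. In each row, $\Delta$ is comparable to the stated term divided by $D^{12}$. Since $S_j\le L$, all parameters are $O(\epsilon)$ for every draw.

Outside prior probability $n/D!=o(1)$, every staircase has at most $D$ nonzero $h_j$. We check compatibility on this event.

- In the first row, publish $\mathcal G_\pi=\{0\}$ and the monotone outcome class with range $[0,\epsilon s]$. Lemma 4 gives (3). On layer $j$, $\mu_0$ lies in $\gamma'[S_j-h_j/2,S_j+h_j/2]$, so it belongs to the class. Also $\|\pi_0\|_2\le\gamma\sqrt{D/L}\le\epsilon b$.
- In the second row, exchange the roles of the classes. Then $\pi_0$ belongs to its class, and $\|\mu_0\|_2\le\Delta+\gamma'\sqrt{D/L}\le2\epsilon a$.

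Under the second prior, replace the layer variables one at a time by $(h_j,\xi_j+\tau_L)$ with $(h_j,\xi_j)\sim\Lambda_{L,0}$. Formula (5) defines probability laws throughout these replacements. With the other variables fixed, one layer changes (5) by $O(\epsilon/(DL))$ on $O(DL^2)$ observations, so Lemma 3 applies with $d_0=3$. After all replacements, $\chi$ has gained $\Delta$, which cancels $\beta=-\Delta$. The resulting mixture is exactly that of the first prior.

**The cubic term.** When $s\ne t$, the two nuisances must jump at the same places while staying hidden at different resolutions. We nest two staircase constructions.

Put $s_0=s\wedge t$, $s_1=s\vee t$, $L=\lceil1/s_1\rceil$, and $K=\lceil s_1/s_0\rceil$. Then $1/s_0\le KL\le4/s_0$. A *floor* is a parallel union of $K$ staircases, and a *tower* is a series of $K$ floors. Take $\lfloor n/(KL)^2\rfloor$ parallel towers.

The nuisance with budget $s_0$ receives this tower order and range $[0,2\epsilon s_0]$. The other receives the weaker order in which all staircases are parallel, and range $[0,2\epsilon s_1]$. Lemma 4 gives $\omega\le7s_0$ and $\omega\le4s_1$, respectively. Both certificates therefore hold.

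Give the floors independent variables $(H_\ell,\Xi_\ell)\sim\Lambda_{K,\tau}$. Conditionally on these, give the layers in floor $\ell$ independent variables
$$(h_j,\xi_j)\sim\Lambda_{L,\ \tau_L\Xi_\ell/H_\ell}.$$
Keep $\kappa=\xi_j/h_j^2$. With $\lambda_0=\epsilon s_0/D^2$ and $\lambda_1=\epsilon s_1/D$, use:

| Nuisance with budget | Center | Spread |
|---|---|---|
| $s_1$ | $\lambda_1S_j$ | $\lambda_1h_j/2$ |
| $s_0$ | $\lambda_0\big(D\sum_{\ell'<\ell}H_{\ell'}+H_\ell S_j\big)$ | $\lambda_0H_\ell h_j/2$ |

The priors use $(\tau,\beta)=(0,0)$ and $(\tau_K,-\Delta)$, where
$$\Delta=\lambda_0\lambda_1\tau_K\tau_L/4\asymp s_0^2s_1/D^{23}.$$
Under both priors, also add $\Delta(\ell-1)$ to the outcome center. All parameters are again $O(\epsilon)$ for every draw.

With probability $1-o(1)$, each staircase has at most $D$ nonzero $h_j$ and each tower has at most $D$ nonzero $H_\ell$. The tabulated centers and spreads then give monotone functions with ranges in $[0,\epsilon s_1]$ and $[0,\epsilon s_0]$. The remaining part of $\mu_0$ is $\Delta(\ell-1)-\beta p$. It is monotone for both orders, because $p\in[0,1]$ is nondecreasing along each staircase. It lies in $[0,\Delta K]\subset[0,\epsilon s_0]$. Hence both nuisances belong to their classes.

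To compare the mixtures, first replace all layer variables under both priors, conditionally on the floor variables. As before, this costs $o(1)$. It produces
$$\chi=\lambda_0\lambda_1(H_\ell\xi_j+\tau_L\Xi_\ell)/4,$$
where the layer variables are now iid from $\Lambda_{L,0}$ and independent of the floors. The identity also holds when $H_\ell=0$, since then $\Xi_\ell=0$.

Condition on these layer variables, discarding the $o(1)$ event that some $S_j$ exceeds $D$. One floor variable changes (5) by $O(\epsilon s_0/D)$ on $O(D/s_0^2)$ observations. Lemmas 2 and 3 therefore allow the floor variables of the second prior to be replaced by $(H_\ell,\Xi_\ell+\tau_K)$, with $(H_\ell,\Xi_\ell)\sim\Lambda_{K,0}$. This adds $\Delta$ to $\chi$, and the two mixtures coincide. The lower bound in Theorem 1 follows. ∎

## 5 Screened differencing without budget inputs

For $n=1$, output zero. Otherwise form four blocks of size $m=\lfloor n/2\rfloor$: a fitting block, a main block $I$, and screening blocks $J_\mu,J_\pi$. Inner products and norms of vectors on a block are normalized by $m$, and $\|\cdot\|$ is the empirical $L_2$ norm.

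In the analysis we assume $s,t\ge n^{-1/4}$. Raising them to this level preserves (3) and changes $V$ by $O(q)$.

**Initial fits.** On the fitting block, obtain $\widehat\pi$ and jointly $(\bar\beta,\widehat\mu)$ by least squares over the cores, with $|\bar\beta|\le3$ and tolerance $n^{-12}$. The standard localized bounds give, with probability $1-O(n^{-4})$,
$$\|\widehat\pi-\pi_0\|_2\lesssim b+t,\qquad|\bar\beta-\beta_0|+\|\widehat\mu-\mu_0\|_2\lesssim a+s\tag{6}$$
(FC, equations (B.7), (B.9) and Appendix P.1, following Bartlett et al., 2005).

We describe the next steps for the outcome side, with $J=J_\mu$, $e=\mu_0-\widehat\mu$, and $W=Y-\bar\beta T-\widehat\mu(X)$. The treatment side is identical, with $W=T-\widehat\pi(X)$ and budgets $(b,t)$.

**Slack.** Let $\mathcal F=\mathcal G_\mu-\widehat\mu$, and define
$$c(x,y)=\sup_{f\in\mathcal F}\{f(x)-f(y)\},\qquad c_{ij}=c(X_i,X_j),\qquad X_*=* .$$
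The supremum can be taken over the core, so $c$ is Borel. It is bounded, nonnegative, and satisfies the triangle inequality, but it need not be symmetric. Because $c(x,y)+\widehat\mu(x)-\widehat\mu(y)\le w(x,y)$,
$$\mathcal F=\{f\text{ Borel}:f(x)-f(y)\le c(x,y)\text{ on }\mathcal X\cup\{*\}\}.\tag{7}$$

**Cycles.** A *cycle cover* is a family of arcs between distinct points of $I\cup\{*\}$ in which each $i\in I$ has one incoming and one outgoing arc. Choose the cover $\mathcal C$ that minimizes
$$\lambda(\mathcal C)=\min\Big\{\lambda\ge n^{-1/4}:\sum_{(i,j)\in\mathcal C}c_{ij}\wedge\lambda\le m\lambda^2\Big\}.$$
All finite choices use a fixed rule for ties.

**Witnesses.** Put $\alpha=v_-/(48B_0^2)$ and $K_\alpha=\lceil4/\alpha\rceil$. An *upper witness system at scale $r$* assigns sets $N_i$ to at least $(1-\alpha)m$ indices $i\in I$, subject to three conditions:

1. $N_i=\{*\}$, or $N_i\subset J$ and $|N_i|\ge r^{-2}$.
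2. $c_{ij}\le r$ for all $j\in N_i$.
3. $\sum_{i:\,j\in N_i}|N_i|^{-1}\le K_\alpha$ for all $j\in J$.

A lower system uses $c_{ji}$ instead. Both exist for $r\ge2B_{\mathcal G}$. Choose both at the smallest possible $\widehat r\in\{2^kn^{-1/4}:k\ge0\}$.

Let $(\Pi^\pm v)_i$ be the average of $v$ over the upper or lower set of $i$, or zero if $i$ has no such set. Condition 3 and Jensen's inequality give $\|\Pi^\pm v\|^2\le K_\alpha\|v\|^2$.

**Screening and output.** Discard the indices that lack either witness set. Among the others, discard the $\lfloor\alpha m\rfloor$ with the largest scores $M_i=|(\Pi^+W)_i|+|(\Pi^-W)_i|$. Retain $*$, and retain each arc whose endpoints are both retained. Let $\mathsf L_\mu$ be the symmetric matrix with
$$v'\mathsf L_\mu v=\sum_{(i,j)\text{ retained}}(v_i-v_j)^2,\qquad v_*=0,$$
and construct $\mathsf L_\pi$ in the same way. On the main block put
$$D_1=\langle\mathsf L_\pi(T-\widehat\pi),\mathsf L_\mu T\rangle,\qquad U_1=\langle\mathsf L_\pi(T-\widehat\pi),\mathsf L_\mu(Y-\widehat\mu)\rangle,$$
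$$D_2=\langle T,\mathsf L_\mu T\rangle,\qquad U_2=\langle T,\mathsf L_\mu(Y-\widehat\mu)\rangle.$$
Output $U_1/D_1$ if $D_1\ge v_-/4$, and $U_2/(D_2\vee v_-/4)$ otherwise. Clip the output to $[-3,3]$. This rule is Borel and uses no budget.

Let $\mathcal H$ be generated by the fitting block and all covariates.

**Lemma 5 (Geometry from the certificate).** *There is an event $G\in\mathcal H$ of probability $1-O(q)$ on which (6) holds, both in $L_2(P_X)$ and in the empirical norms of the other three blocks, and*
$$\sum_{(i,j)\in\mathcal C}c_{ij}\wedge s\lesssim ms^2,\qquad\widehat r\lesssim s.$$
*The same bounds hold on the treatment side with $t$.*

**Lemma 6 (Screened residual).** *On $G$ there are nonnegative $\mathcal H$-measurable vectors $x,y$ with $\mathbb E\{|(\mathsf L_\mu e)_i|\mid\mathcal H\}\le x_i+y_i$ and*
$$\|x\|_1\lesssim s^2,\qquad\|x\|_\infty\lesssim s,\qquad\|y\|_\infty\lesssim1,\qquad\mathbb E\mathbf 1_G\|y\|^2\lesssim(a+q)^2.$$

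*Proof.* If $a>s$, take $x=0$ and let $y_i$ sum $|e_i|+|e_j|$ over the two arcs at $i$. Then $\|y\|\le4\|e\|\lesssim a$.

Suppose $a\le s$. Fix $g^\circ\in\mathcal G_\mu$ with $\|\mu_0-g^\circ\|_2\le a+q$. Write $e=f+e^\circ$, where $f=g^\circ-\widehat\mu\in\mathcal F$ and $e^\circ=\mu_0-g^\circ$. On $J$,
$$W_j=e_j+(\beta_0-\bar\beta)\pi_0(X_j)+\zeta_j.$$
Given $\mathcal H$, the $\zeta_j$ are bounded, independent and centered. The middle term is uniformly $O(s)$, and it is absent on the treatment side.

Put $\zeta_i^\star=|(\Pi^+\zeta)_i|+|(\Pi^-\zeta)_i|$. Condition 1 gives $\mathbb E\{(\zeta_i^\star)^2\mid\mathcal H\}\lesssim s^2$. Every retained score is at most $\|M\|_1/\alpha\lesssim s+\|\zeta^\star\|_1$. For retained $i$, condition 2 gives
$$(\Pi^-f)_i-\widehat r\le f_i\le(\Pi^+f)_i+\widehat r .$$
Thus $|f_i|\le\Theta_i+E_i$ for retained $i$, where
$$\Theta_i=C(s+\|\zeta^\star\|_1+\zeta_i^\star),\qquad E=(\Pi^++\Pi^-)|e^\circ|,\qquad\Theta_*=E_*=0 .$$

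For an arc $(i,j)$, let $[\,\cdot\,]$ denote clipping to $[-\Theta,\Theta]$, where $\Theta=\Theta_i\vee\Theta_j$. Then
$$|e_i-e_j|\,\mathbf 1\{(i,j)\text{ retained}\}\le\big|[f_i]-[f_j]\big|+E_i+E_j+|e_i^\circ|+|e_j^\circ|.\tag{8}$$
Define $y_i$ by summing the last four terms over the arcs at $i$. Its bounds follow from those for $\Pi^\pm$ and $e^\circ$.

For the first term, let $\psi(v)=\int_0^v(1\wedge s^2/z^2)\,dz$. Chebyshev's inequality gives
$$\mathbb E\big\{|[f_i]-[f_j]|\ \big|\ \mathcal H\big\}=\Big|\int_{f_j}^{f_i}\Pr(\Theta\ge|z|\mid\mathcal H)\,dz\Big|\lesssim|\psi(f_i)-\psi(f_j)|\le4s .$$
The signed differences $\psi(f_i)-\psi(f_j)$ sum to zero over the whole cover. Since $\psi$ is increasing and 1-Lipschitz, and $f_i-f_j\le c_{ij}$,
$$\sum_{\mathcal C}|\psi(f_i)-\psi(f_j)|=2\sum_{\mathcal C}\{\psi(f_i)-\psi(f_j)\}_+\le2\sum_{\mathcal C}c_{ij}\wedge4s\lesssim ms^2 .$$
Let $x_i$ sum the conditional expectation of the first term of (8) over the arcs at $i$. ∎

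**Proof of the upper bound.** Write $e_\mu,e_\pi$ for the two fitting errors. Both matrices are positive semidefinite, have norm at most 4, and do not depend on the main treatments or outcomes. We have
$$U_1-\beta_0D_1=\langle\mathsf L_\pi(e_\pi+u),\mathsf L_\mu(e_\mu+\varepsilon)\rangle .$$
Conditional centering bounds the expected absolute value of the terms containing $u$ or $\varepsilon$ by $O(q)$.

The two screening blocks are independent given $\mathcal H$, so Lemma 6 gives
$$\mathbb E\mathbf 1_G|\langle\mathsf L_\pi e_\pi,\mathsf L_\mu e_\mu\rangle|\le\mathbb E\mathbf 1_G\langle x^\pi+y^\pi,x^\mu+y^\mu\rangle .$$
Use Hölder's inequality and $\|x^\mu\|^2\le\|x^\mu\|_1\|x^\mu\|_\infty\lesssim s^3$, with the analogous bound for $x^\pi$. The four products contribute at most constant multiples of
$$s^2t\wedge st^2,\qquad s^2\wedge s^{3/2}(b+q),\qquad t^2\wedge t^{3/2}(a+q),\qquad(a+q)(b+q).$$
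Their sum is $O(q+ab+V)$. This handles the first branch.

For the second branch, note that each side discards at most $3\alpha m$ indices. All but $6\alpha m$ indices therefore retain their outgoing arc and have diagonal entry at least one. Off-diagonal entries are nonpositive, so
$$(\mathsf L_\pi\mathsf L_\mu)_{ii}\ge(\mathsf L_\pi)_{ii}(\mathsf L_\mu)_{ii}.$$
Outside probability $O(1/n)$, the average of $\mathbb E(u_i^2\mid X_i)$ over $I$ is at least $3v_-/4$. Conditionally on everything except the main treatments and outcomes, the means of $D_1$ and $D_2$ are then at least
$$v_-/2-4B_0\|\mathsf L_\pi e_\pi\|\quad\text{and}\quad v_-/2 .$$
Both conditional variances are $O(1/n)$, since $\operatorname{Var}(u'Au)\le2B_0^4\|A\|_{\rm F}^2$ for symmetric $A$, and the linear terms have coefficient vectors of bounded empirical norm. Hence, outside probability $O(1/n)$,
$$D_2\ge v_-/4,\qquad\text{and}\qquad D_1<v_-/4\ \Longrightarrow\ \|\mathsf L_\pi e_\pi\|\gtrsim1.\tag{9}$$

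On $G$, the last inequality forces $b+t\gtrsim1$. Since $U_2-\beta_0D_2=\langle T,\mathsf L_\mu(e_\mu+\varepsilon)\rangle$, the second branch contributes at most a constant times
$$q+\mathbb E\mathbf 1_G\|\mathsf L_\mu e_\mu\|_1\lesssim q+a+s^2\lesssim q+(a+s^2)(b+t^2)\le q+ab+V .$$
Clipping bounds the contribution of all exceptional events by $O(q)$. ∎

## 6 Class geometry and the coordinatewise order

**Symmetric constraints.** The jumps in Section 4 require one-sided slack. Removing it extends FC's box theorem to Lipschitz balls for arbitrary, possibly different, pseudometrics.

**Proposition 7.** *For centrally symmetric comparison classes, one rule without budget inputs has risk $\lesssim q+(a+s^2)(b+t^2)$. This is the worst-pair rate when $v_-<B_0^2$.*

*Proof.* Use the centers of symmetry in place of the fits. The slack is then symmetric. The cycle bound in Lemma 5 still holds, since its proof does not use (6). Instead of screening, discard the $\lfloor\alpha m\rfloor$ arcs of largest slack.

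Every remaining arc has $c_{ij}\wedge s\lesssim s^2$. As $c$ is bounded, this implies $|f_i-f_j|\le c_{ij}\lesssim s^2$. Hence $\|\mathsf L_\mu e_\mu\|\lesssim s^2+\|e^\circ\|$, and similarly for treatment. By (9), the bias of either branch is at most a constant times $\|\mathsf L_\mu e_\mu\|\,\|\mathsf L_\pi e_\pi\|$. Cauchy–Schwarz gives the upper bound. Full boxes give the matching lower bound (FC, Theorem 23). ∎

**Constraints on three points.** Theorem 1(i) fails if linear constraints may involve three points. FC's Theorem 25 attains (1) with finite dictionary $\ell_1$ balls on a finite support. Add points of probability zero that store, suitably scaled, the positive and negative parts of the coefficients and all required partial sums. Each defining relation then involves at most three points. The certificates and hard laws are unchanged.

**A fixed order.** The staircases also fit inside the usual order on the cube. Let $\mathcal R_d$ be the minimax absolute risk when $\mathcal X=[0,1]^d$, both nuisances are coordinatewise nondecreasing, and $X$ has an unknown density in $[1/\varkappa,\varkappa]$. Here constants may also depend on $d$ and $\varkappa\ge1$.

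**Theorem 8.** *Suppose $v_-<v_+\wedge B_0^2$, and put $r_n=n^{-(3d+4)/(d+2)^2}$. Then*
$$q+r_n/\log^{12}(en)\lesssim\mathcal R_d\lesssim q+r_n .$$
*The lower bound holds for the known uniform design. In particular, root-$n$ estimation is possible exactly when $d\le3$.*

Appendix C gives the proof. For $d\ge2$, learning either nuisance has minimax squared error $n^{-1/d}$ up to logarithms (Han et al., 2019). A product of learning errors is therefore polynomially larger than $\mathcal R_d$ for every $d\ge3$.

## 7 Related work, limitations, and conclusion

Gu et al. (2026) and Gu (2026) developed the calibration estimators behind (1). Hu & Simchi-Levi (2026) and FC prove the matching lower bound using orthogonal dictionaries. From FC's box estimator we borrow the trimming of a fixed fraction, the product of two residualizers with nonpositive off-diagonal entries, and the fallback ratio. The directed cycle covers and the screening witnesses are the additions here.

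Differencing in this model goes back to Yatchew (1997), and Kallus (2020) develops the duality between matching and Lipschitz bias. Huang (2002) and Cheng (2009) treat univariate and additive monotone components. Shen et al. (2020) use close-pair U-statistics for variance estimation under smoothness.

Our lower bounds use hidden signs as in Robins et al. (2009) and antichain perturbations as in Han et al. (2019). They also use moment matching (Lepski et al., 1999; Cai & Low, 2011), including priors with an atom at zero separated from their remaining support (Wu & Yang, 2019). Here that technique hides the location of confounding along nested orders.

**Limitations.** The bounds in Theorems 1 and 8 differ by logarithmic factors, which we have not determined. Their lower bounds use binary treatment and require $v_-<v_+$. The hard orders in Theorem 1 depend on $n$ and the budgets, as the worst-pair risk permits. We make no claim about the running time of the general rule.

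**Conclusion.** Order constraints have their own four-budget rate. With equal stochastic budgets and correct specification, the worst-case exponent is four for symmetric difference constraints, three for general difference constraints, and two for constraints on three points.

## References

Anonymous (2027). Four-certificate minimax rates over public class pairs for bounded partially linear models. Submission to ICLR 2027.

P. Bartlett, O. Bousquet, S. Mendelson (2005). Local Rademacher complexities. *Ann. Statist.* 33.

T. Cai, M. Low (2011). Testing composite hypotheses, Hermite polynomials and optimal estimation of a nonsmooth functional. *Ann. Statist.* 39.

G. Cheng (2009). Semiparametric additive isotonic regression. *J. Statist. Plann. Inference* 139.

Y. Gu (2026). Optimal use of a black-box learner in semiparametric estimation. arXiv:2607.21541.

Y. Gu, Q. Yin, T. Cai, J. Fan (2026). Optimally taming biases in black-box models for efficient semiparametric estimation. arXiv:2606.06368.

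Q. Han, T. Wang, S. Chatterjee, R. Samworth (2019). Isotonic regression in general dimensions. *Ann. Statist.* 47.

H. Hu, D. Simchi-Levi (2026). Sharp structure-agnostic minimax risk for partial linear models. arXiv:2609.07997.

J. Huang (2002). A note on estimating a partly linear model under monotonicity constraints. *J. Statist. Plann. Inference* 107.

N. Kallus (2020). Generalized optimal matching methods for causal inference. *J. Mach. Learn. Res.* 21.

O. Lepski, A. Nemirovski, V. Spokoiny (1999). On estimation of the $L_r$ norm of a regression function. *Probab. Theory Related Fields* 113.

J. Robins, E. Tchetgen Tchetgen, L. Li, A. van der Vaart (2009). Semiparametric minimax rates. *Electron. J. Stat.* 3.

Y. Shen, C. Gao, D. Witten, F. Han (2020). Optimal estimation of variance in nonparametric regression with random design. *Ann. Statist.* 48.

Y. Wu, P. Yang (2019). Chebyshev polynomials, moment matching, and optimal estimation of the unseen. *Ann. Statist.* 47.

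A. Yatchew (1997). An elementary estimator of the partial linear model. *Econom. Lett.* 57.

## A Tools for the lower bounds

### A.1 Proof of Lemma 2

Put $h_0=1/(4D^2)$ and $\xi_0=h_0^2/2$, so $|\tau|\le\xi_0$. Let $\nu_\tau$ be uniform on
$$A_\tau=[h_0,1]\times[\tau-\xi_0,\tau+\xi_0]\subset\{|\xi|\le h^2\}.$$
Consider polynomials $F$ of degree at most $D$ in each variable, and write $\|F\|_\infty$ for the supremum on $A_\tau$. Expansion in Legendre polynomials gives
$$\|F\|_\infty\le(D+1)^2\|F\|_{L_2(\nu_\tau)}.$$

Markov's inequality bounds the derivative of a degree-$D$ polynomial on an interval of length $l$ by $2D^2/l$ times its supremum. Apply it in $h$ on $[0,1]$. Since $2D^2h_0=1/2$, it gives $|F(0,\xi)|\le2\|F\|_\infty$ for $|\xi-\tau|\le\xi_0$. Applying it next in $\xi$ gives
$$|F(0,\tau)-F(0,0)|\le64D^6|\tau|\,\|F\|_\infty .$$

Let the polynomial $R_\tau$ represent the functional $F\mapsto F(0,\tau)-F(0,0)$ in $L_2(\nu_\tau)$. It depends continuously on $\tau$, has mean zero, and satisfies
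$$\|R_\tau\|_\infty\le64D^6(D+1)^4|\tau|\le(2D)^{10}|\tau|\le1/L .$$
Therefore
$$\Lambda_{L,\tau}=(1-1/L)\,\delta_{(0,0)}+\{1/L+(1-1/L)R_\tau\}\,\nu_\tau$$
is a probability law. It integrates $F$ to $(1-1/L)F(0,\tau)+L^{-1}\int F\,d\nu_\tau$, as required. ∎

### A.2 Proof of Lemma 3

Put $g_i=P_{i,\theta}/P_{i,0}-1$ and expand $P_\theta/P_0=\sum_A\prod_{i\in A}g_i$. Terms with $|A|\le D/d_0$ have the same average under both priors. The other terms are orthogonal in $L_2(P_0)$, so their sum has squared norm at most
$$\sum_{|A|>D/d_0}\prod_{i\in A}\kappa_i^2\le\sum_{k>D/d_0}1/k! .$$
Average this remainder under each prior and apply Cauchy–Schwarz. ∎

### A.3 Proof of Lemma 4

The parallel bound is the triangle inequality. An upper set of a series consists of all copies above some index $\ell$ together with an upper set of copy $\ell$. Doob's inequality bounds the expected maximum for the first part by $2\sqrt{k_A}$.

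Let $Z_\ell$ be the maximum within copy $\ell$. Deleting an observation changes $Z_\ell$ by at most the indicator that it lies in that copy. Efron–Stein gives $\operatorname{Var}Z_\ell\le k_A/L$. Thus
$$\mathbb E\max_\ell Z_\ell\le\mathbb EZ_1+\Big(\sum_\ell\operatorname{Var}Z_\ell\Big)^{1/2}\le k_A\,\omega(A')/L+\sqrt{k_A}.$$
The last assertion follows from $g=\int_0^H\mathbf 1\{g>v\}\,dv$. ∎

## B Cycles and witnesses from the complexity certificate

For a set $E$ of sample indices and $\sigma\in\{-1,1\}^E$, put
$$Z(E,\sigma)=\sup_{f\in\mathcal F,\ |f|\le s}\ \sum_{i\in E}\sigma_if(X_i),\qquad R(E)=\mathbb E_\epsilon Z(E,\epsilon).$$
Jensen's inequality shows that $R(E)$ increases with $E$.

The supremum is the value of a finite linear program with constraints
$$f_i-f_j\le c_{ij},\qquad f_i\le c_{i*}\wedge s,\qquad-f_i\le c_{*i}\wedge s.\tag{B.1}$$
Indeed, extend a feasible vector by $x\mapsto\min_{j\in E\cup\{*\}}\{f_j+c(x,X_j)\}$ and clip to $[-s,s]$. The triangle inequality, nonnegativity of $c$, and (7) put this function in $\mathcal F$. In particular, $Z$ is measurable.

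### B.1 Matching and growth

**Lemma 9 (Directed matching).** *There is a family of arcs, each from a positive index or $*$ to a negative index or $*$, that uses every index of $E$ exactly once and satisfies $\sum c_{ij}\wedge s\le Z(E,\sigma)$.*

*Proof.* The dual of (B.1) is a minimum-cost flow problem with net outflow $\sigma_i$ at $i$. It has an integral optimum. Decompose this into unit paths and cycles, cutting at every visit to $*$. Drop the closed pieces and replace each path by one arc. The triangle inequality for $c\wedge s$ gives the bound. ∎

**Lemma 10 (Small balls force complexity).** *Suppose every $i\in E$ has $c_{i*}\ge s$ and $|\{j\in E:c_{ij}<s\}|\le k$. Then $R(E)\gtrsim|E|s/\sqrt k$.*

*Proof.* For nonempty $F\subset E$ and $\lambda\in\{s,s/2,s/4,\dots\}$, let $\deg(F,\lambda)\ge1$ be the largest in-degree or out-degree of the graph $\{(i,j)\in F^2:c_{ij}<\lambda\}$, including loops. Choose $(F,\lambda)$ to maximize
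$$\Phi=|F|\lambda/\sqrt{\deg(F,\lambda)},$$
and write $\kappa=\deg(F,\lambda)$.

If all out-degrees of a graph are at most $k'$, at least half of its vertices have in-degree at most $2k'$. Restricting to those vertices shows $\Phi\gtrsim|E|s/\sqrt k$.

Call $i\in F$ *rich* if it has at least $\kappa/256$ out-neighbors in $F$ at radius $\lambda/2$. At least half of $F$ is rich. Otherwise the same restriction, applied to the other vertices, would leave at least $|F|/4$ vertices with degrees at most $\kappa/128$ at radius $\lambda/2$. That choice would have value at least $\sqrt2\,\Phi$.

Select *centers* from $F$ independently with probability $1/(2\kappa)$. Say that $j\in F$ is *private* to $i$ if $i$ is the only center with $c_{ij}<\lambda$. Put
$$\varphi_i=(\lambda-c(X_i,\cdot))_+,\qquad A_i=\sum_{j\text{ private to }i}\epsilon_j\varphi_i(X_j),\qquad f=0\vee\max_{i\text{ center},\,A_i>0}\varphi_i .$$
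Each $\varphi_i$ vanishes at $*$ and satisfies (7) by the triangle inequality. Maxima preserve (7), so $f\in\mathcal F$ and $|f|\le s$.

The function $f$ depends only on the centers and the private signs. The other signs contribute zero in expectation, so
$$R(E)\ge R(F)\ge\mathbb E\sum_{i\text{ center}}(A_i)_+ .$$
Given that a rich $i$ is a center, each of its neighbors is private with probability at least $1/2$. The number $n_i\le\kappa$ of its private points within radius $\lambda/2$ therefore satisfies
$$\mathbb E\sqrt{n_i}\ge\mathbb En_i/\sqrt\kappa\ge\sqrt\kappa/512 .$$
Khintchine's inequality now gives $R(E)\gtrsim(|F|/\kappa)\,\lambda\sqrt\kappa=\Phi$. ∎

### B.2 Proof of Lemma 5

**The event.** Condition on the fitting block. Let $\sigma^0$ equal $1$ on $I$ and $-1$ on $J$. By (3), Jensen's inequality and symmetrization, each of
$$R(I),\quad R(J),\quad Z(I\cup J,\sigma^0),\quad Z(I\cup J,-\sigma^0)\tag{B.2}$$
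has mean $O(ms^2)$. Replacing one covariate changes each by at most $2s$, so each has variance $O(ms^2)$. All four are thus $O(ms^2)$ outside probability $O(1/(ms^2))=O(q)$.

Given (6), the empirical mean of $e^2$ on another block has variance $O((a+s)^2/m)$. It is therefore $O((a+s)^2)$ outside probability $O(q)$. Let $G$ intersect these events for both sides.

**The cover.** Choose $\sigma$ with $Z(I,\sigma)+Z(I,-\sigma)\le2R(I)$. The two matchings from Lemma 9 together form a cycle cover with $\sum c_{ij}\wedge s\lesssim ms^2$.

For any cover, $\lambda^{-1}\sum c_{ij}\wedge\lambda$ is nonincreasing in $\lambda$. This particular cover therefore has $\lambda(\mathcal C)\le Cs$ for some $C\ge1$, and so does the selected cover. The same monotonicity gives $\sum c_{ij}\wedge s\le\sum c_{ij}\wedge Cs\le C^2ms^2$ for the selected cover.

**The witnesses.** Let $\eta>0$ be a small constant. If $s^2>\eta$, use $N_i=\{*\}$ at scale $2B_{\mathcal G}\lesssim s$. Otherwise put $k=\lceil\eta/s^2\rceil\le2\eta/s^2$.

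First assign sets to the points of $J$, in turn. Call a point *saturated* once it belongs to $K_\alpha k$ assigned sets. If $c_{j*}<s$, assign $\{*\}$ to $j$. Otherwise assign $k$ unsaturated points $j'\in J$ with $c_{jj'}<s$, if that many exist.

At most $m/K_\alpha\le\alpha m/4$ points end saturated. The set $E$ of points that end both unassigned and unsaturated satisfies the hypotheses of Lemma 10. Hence
$$|E|\lesssim\sqrt k\,R(J)/s\lesssim m\sqrt\eta .$$
For small $\eta$, at most $\alpha m/2$ points of $J$ are unassigned.

Now apply Lemma 9 to $\sigma^0$. By (B.2), the number of arcs with slack at least $s$ is $O(ms)=O(m\sqrt\eta)$, which is at most $\alpha m/2$ for small $\eta$. For every other arc leaving $i\in I$, give $i$ the set $\{*\}$ if the arc ends at $*$. If it ends at an assigned point of $J$, give $i$ that point's set.

At least $(1-\alpha)m$ indices receive a set. All witness slacks are at most $2s$. Condition 3 holds because the matching uses each point of $J$ once. This is an upper system at scale $(2\vee\eta^{-1/2})s$. Applying the argument to $-\mathcal F$, whose slack is the transpose of $c$, gives a lower system. Thus $\widehat r\lesssim s$. ∎

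## C Proof of Theorem 8

Partition the cube into *coarse cubes* of side $\eta$, and subdivide them into *cells* of side $\delta$, where
$$\eta\asymp n^{-1/(d+2)},\qquad\delta\asymp n^{-2(d+1)/(d+2)^2}.$$
These choices give
$$n\eta^d\asymp\eta^{-2},\qquad\eta\delta\asymp r_n,\qquad n^2\delta^d\asymp r_n^{-2},\qquad\eta^2\lesssim\delta\le\eta.\tag{C.1}$$
It suffices to consider large $n$.

### C.1 Upper bound

For an interior coarse cube $Q$, put $Q^\pm=Q\pm\eta(1,\dots,1)$ and
$$J_Q=\mathbb E(T\mid X\in Q^+)-\mathbb E(T\mid X\in Q^-)\ge\operatorname{osc}_Q\pi_0 .$$
Telescoping along the at most $d\eta^{1-d}$ diagonal chains gives $\eta^d\sum_QJ_Q\lesssim\eta$. Telescoping the values at opposite cell corners likewise gives $\delta^d\sum_{\rm cells}\operatorname{osc}\mu_0\lesssim\delta$.

On the first $n$ observations, let $M_Q$ be the absolute difference between the sample means of $T$ in $Q^+$ and $Q^-$, with empty means equal to zero. Then $\mathbb E|M_Q-J_Q|\lesssim(n\eta^d)^{-1/2}\lesssim\eta$.

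Discard the boundary cubes and the $\lfloor\alpha'\eta^{-d}\rfloor$ cubes of largest score, where $\alpha'=v_-/(4\varkappa B_0^2)$. The discarded probability is at most $v_-/(2B_0^2)$. Every retained score is at most $\eta^d\sum_QM_Q/\alpha'$. Therefore
$$\mathbb E[\mathbf 1\{Q\text{ retained}\}\operatorname{osc}_Q\pi_0]\lesssim\eta\qquad\text{for every }Q.\tag{C.2}$$

Let $k(x,x')=\delta^{-d}$ if $x,x'$ share a cell in a retained cube, and zero otherwise. On the other $n$ observations, let $D_0$ and $U_0$ be the averages over pairs of
$$k(X_i,X_j)(T_i-T_j)^2\quad\text{and}\quad k(X_i,X_j)(T_i-T_j)(Y_i-Y_j).$$
Condition on the first half. Hoeffding's variance formula bounds both variances by $O(n^{-1}+n^{-2}\delta^{-d})=O(q^2+r_n^2)$. The mean of $D_0$ is at least $2\mathbb E\{k(X,X')u^2\}\ge v_-/\varkappa$. The mean of $U_0-\beta_0D_0$ is
$$\mathbb E\big[k(X,X')\{\pi_0(X)-\pi_0(X')\}\{\mu_0(X)-\mu_0(X')\}\big].$$
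By (C.2) and the cell oscillation bound, its absolute value has expectation $O(\eta\delta)$ over the first half. The clipped ratio $U_0/\{D_0\vee v_-/(2\varkappa)\}$ thus has risk $O(q+r_n)$.

### C.2 Lower bound

Zero nuisances and a two-point test give the bound $q$. This suffices for $d\le3$, where $r_n\le q$. Let $d\ge4$ and take $X$ uniform.

Use the cells as atoms. Within each coarse cube, group the cells into layers by the sum of their integer coordinates. There are $L\asymp\eta/\delta$ layers, and points in distinct cells of one layer are incomparable.

Use the two single-staircase priors of Section 4, with
$$\gamma=\gamma'=\epsilon\eta/D,\qquad p=p'=\epsilon|x_Q|_1+\gamma S_j,$$
where $x_Q$ is the lower corner of $Q$. Then $\Delta=\gamma^2\tau_L/4\asymp r_n/D^{12}$. By (C.1), all parameters are $O(\epsilon)$ for every draw.

With prior probability $1-o(1)$, every coarse cube has at most $D$ jumps. Its staircase then has range in $[0,\epsilon\eta]$, while $\epsilon|x_Q|_1$ increases by at least $\epsilon\eta$ between distinct comparable cubes. Thus $p$, $\pi_0$ and $\mu_0$ are coordinatewise nondecreasing.

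Cells can now be sampled more than once. Since $n\delta^d\lesssim n^{-1/9}$, the following hold with probability $1-o(1)$:

- every cell contains at most ten observations;
- at most $Dr_n^{-2}$ cells contain more than one;
- every coarse cube contains $O(D\eta^{-2})$ observations.

Condition on such covariates. Expand the likelihood of one cell in monomials $(rz)^i(r'z')^j$. Such a monomial has mean $r^ir'^j$ if both powers are even, $\chi r^{i-1}r'^{j-1}$ if both are odd, and zero otherwise. The averaged masses are therefore polynomials of bounded degree in $(\beta,p,p',r,r',\chi)$. They sum to one identically and are uniform at the origin. For small $\epsilon$ they define positive laws, with masses Lipschitz in these parameters, even when $|\chi|>rr'$.

One layer variable changes these masses by $O(\gamma)$ on $O(D\eta^{-2})$ occupied cells, and there are $O(n)$ layers. Lemmas 2 and 3 thus permit the same replacements as in Section 4, at total cost $o(1)$.

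Afterward, given the layer variables, the two experiments have parameters $(\beta,\chi)=(0,\chi_0)$ and $(-\Delta,\chi_0+\Delta)$, with all other parameters equal. By (5), they agree on cells sampled once. Every other occupied cell contributes $O(\Delta^2)$ to the squared Hellinger distance. The total is $O(Dr_n^{-2}\Delta^2)=o(1)$. Hence $\mathcal R_d\gtrsim\Delta\asymp r_n/D^{12}$. ∎
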